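# Finite termination of horizontal mixed decomposition is undecidable

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Problem formulation
3. An upper bound for the number of sessions
4. Two small problems
5. Reduction to a separable problem
6. Construction of the polytope
7. Simulation of the machine
8. Economic interpretation
9. Conclusion

References; Appendices A, B, C

## Abstract

Price-directive and resource-directive decomposition both solve a linear program in finitely many planning sessions. Meijboom's algorithm uses prices and budgets simultaneously and is known to converge. We ask whether it is finite too, assuming exact arithmetic and divisions that answer from optimal bases.

It is not, and finiteness cannot even be decided. There is one rational problem, with two divisions, one priced resource and six budgeted resources, for which it is undecidable whether the upper and lower bounds ever meet from a given rational starting point. This holds for every tie-breaking rule.

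We also treat a positive tolerance $\varepsilon$. On a fixed problem with one priced resource and bounded prices, $O(1/\varepsilon)$ sessions suffice. This order is attained on a fixed problem with two variables, from starting points that depend on $\varepsilon$.

## 1. Introduction

The methods of Dantzig and Wolfe (1960) and Benders (1962) are finite, because a division has only finitely many different answers to give. Following Obel (1978), Meijboom (1985) coordinates some common resources by prices and the others by budgets. He proves, under boundedness assumptions, that the resulting upper and lower bounds converge to the optimal value. He does not discuss whether they meet, or how many sessions are needed, and we know of no later answer. We show that the mixture of the two finite methods can simulate a universal computer, and that it can be slow on a trivial problem.

Primal and dual master problems solved in parallel go back to Kronsjö (1968). Later work obtains guarantees for different schemes. Van Roy (1983) obtains finiteness by alternation and convergence tests, and Holmberg (1994) proves convergence of an averaging scheme. Lemaréchal, Nemirovskii and Nesterov (1995) stabilize the two cutting-plane models of a saddle function, and Cox (2020) uses accuracy certificates.

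Our main result is closer in spirit to Fearnley and Savani (2015), who show that predicting the simplex method is PSPACE-complete. That method is finite, so its behaviour remains decidable. Löfberg (2026) proves that stability of linear model predictive control is undecidable, by encoding a computation in polyhedral constraints. We also use polyhedral constraints, but here there is no external dynamical system, and the algorithm converges whatever the machine does. The simulation of machines by piecewise linear maps of the plane is due to Moore (1990) and Koiran, Cosnard and Garzon (1994).

We first recall the algorithm (section 2) and bound the number of sessions (section 3). Two examples give the matching lower bound and an infinite run (section 4). Undecidability is then proved in three stages (sections 5 to 7), after which we discuss the meaning of the results for planning (section 8).

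## 2. Problem formulation

Consider the problem

$$
\begin{aligned}
\text{Maximize }\ & c_1x_1+\dots+c_nx_n\\
\text{s.t. }\ & A_1x_1+\dots+A_nx_n\le a \qquad (*)\\
& B_1x_1+\dots+B_nx_n\le b \qquad (**)\\
& x_j\in X_j:=\{x_j\ge0\mid D_jx_j\le d_j\},\quad j=1,\dots,n.
\end{aligned}\tag{2.1}
$$

It is assumed to be feasible, with bounded sets $X_j$. The $p$ rows $(*)$ are priced and the $q$ rows $(**)$ are budgeted. Let $Y_j$ be the set of $y_j$ such that $B_jx_j\le y_j$ for some $x_j\in X_j$, and let

$$Y:=\{(y_1,\dots,y_n)\mid y_j\in Y_j,\ \textstyle\sum_j y_j\le b\}.$$

In session $k$ the central unit announces $\pi^k\ge0$ and $y^k\in Y$. Division $j$ solves

$$\text{Max}\{(c_j-\pi^kA_j)x_j\mid B_jx_j\le y_j^k,\ x_j\in X_j\}.\tag{2.2}$$

It finds a solution $\hat x_j^k$ and multipliers $\hat u_j^k$ for its budget rows. Put

$$\Delta^k:=a-\sum_jA_j\hat x_j^k,\qquad f^k:=\sum_jc_j\hat x_j^k+\pi^k\Delta^k.$$

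The session yields the two cuts

$$U_k(y):=f^k+\sum_j\hat u_j^k(y_j-y_j^k),\qquad L_k(\pi):=f^k+(\pi-\pi^k)\Delta^k.$$

After session $r$, the next budgets $y^{r+1}$ and prices $\pi^{r+1}$ are optimal solutions of

$$(P_r)\quad w_r:=\max_{y\in Y}\min_{k\le r}U_k(y),\qquad\qquad (D_r)\quad v_r:=\min_{\pi\ge0}\max_{k\le r}L_k(\pi).$$

The $w_r$ decrease, the $v_r$ increase, and the optimal value of (2.1) lies between them. This is the algorithm of Meijboom (1985, section 5).

Throughout, arithmetic is exact, and each division takes $\hat x_j^k$ and $\hat u_j^k$ from an optimal (primal and dual feasible) basis of (2.2), as the simplex method does. Any such basis, and any optimal solutions of $(P_r)$ and $(D_r)$, may be chosen. A sequence of sessions obtained in this way from a starting point $(\pi^1,y^1)$ is called a *run*. We consider only runs in which each $(D_r)$ has an optimal solution. This is automatic in all our examples, because there $\Delta^1>0$.

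A run *terminates* if $w_r=v_r$ for some $r$. For $\varepsilon>0$, let $N(\varepsilon)$ be the first $r$ with $w_r-v_r<\varepsilon$. A run terminates exactly when $N(\varepsilon)$ stays bounded as $\varepsilon\downarrow0$.

## 3. An upper bound for the number of sessions

Let $K$ be the number of ways of choosing one basis for each division.

**Lemma 1:** If sessions $k<l$ use the same bases, then for all $r\ge l$

$$w_r-v_r\le(\pi^k-\pi^{r+1})\Delta^l\qquad\text{and}\qquad w_r-v_r\le\sum_j\hat u_j^l(y_j^{r+1}-y_j^k).$$

**Proof:** The common bases define basic solutions $x_j(y_j)$, which are affine in $y_j$. Put $\Psi(y,\pi):=\pi a+\sum_j(c_j-\pi A_j)x_j(y_j)$. For $i=k,l$ we have $U_i=\Psi(\cdot,\pi^i)$ and $L_i=\Psi(y^i,\cdot)$. Hence

$$w_r\le w_{l-1}\le U_k(y^l)=L_l(\pi^k),\qquad v_r\ge L_l(\pi^{r+1}).$$

This gives the first inequality. The second follows from $w_r\le U_l(y^{r+1})$ and $v_r\ge v_{l-1}\ge L_k(\pi^l)=U_l(y^k)$. ∎

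**Corollary 1:** A run terminates if its prices or its budgets are constant from some session on. If $p=0$ or $q=0$, it terminates within $K+1$ sessions.

Indeed, among any $K+1$ sessions two use the same bases. The second statement is the classical finiteness of the pure methods. For the mixed method, Lemma 1 gives the following.

**Theorem 1:** Let $p\ge1$, and let $\Lambda>0$ bound the Euclidean norm of $a-\sum_jA_jx_j$ for $x_j\in X_j$. If all prices of a run have norm at most $R$, then

$$N(\varepsilon)\le C_p\,K\,(1+R\Lambda/\varepsilon)^{(p+1)/2},$$

where $C_p$ depends on $p$ only.

**Proof:** see Appendix A.

Bounded prices are also assumed in Meijboom's convergence proof. For one priced resource the bound is $O(1/\varepsilon)$, however many resources are budgeted.

## 4. Two small problems

The order $1/\varepsilon$ cannot be improved. Consider the following problem, in which each variable is a division:

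$$
\begin{aligned}
\text{Maximize }\ & -x_1+x_2\\
\text{s.t. }\ & -x_1\le-1\ \ (*),\qquad x_1+x_2\le2\ \ (**),\qquad 0\le x_1,x_2\le3.
\end{aligned}\tag{4.1}
$$

The optimal value is $0$, the optimal price is $2$, and the optimal budgets are $(1,1)$.

**Theorem 2:** Let $0<\varepsilon<1/2$. Every run on (4.1) from $\pi^1=2+\varepsilon$, $y^1=(1+\varepsilon,1-\varepsilon)$ has prices in $[0,3]$ and $N(\varepsilon)>1/(2\varepsilon)$.

**Proof:** Division 2 always reports $\hat u_2=1$, so every optimal solution of $(P_r)$ has $y_1+y_2=2$. On this line use the coordinates $\alpha:=y_1-1$ and $\beta:=1-\pi$. Session 1 gives

$$U_1=\varepsilon\alpha,\qquad L_1=-\varepsilon(1+\beta).$$

Hence $\alpha_2=\beta_2=1$. Since $L_1(\pi^{r+1})\le v_r\le0$, all later prices are at most $2$.

In a session with $\beta_k>0$, division 1 reports $\hat x_1=\hat u_1=0$. The cuts are then $U_k=\beta_k-\alpha$ and $L_k=\beta-\alpha_k$. So, as long as $\alpha_k,\beta_k\in(0,1]$ for $2\le k\le r$,

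$$\alpha_{r+1}=\frac{\min_{2\le k\le r}\beta_k}{1+\varepsilon},\qquad \beta_{r+1}=\frac{\min_{2\le k\le r}\alpha_k-\varepsilon}{1+\varepsilon}.$$

The smallest of all the $\alpha_k$ and $\beta_k$ therefore drops by at most $2\varepsilon$ per session. For $r\le1/(2\varepsilon)$ we get $\alpha_{r+1},\beta_{r+1}\ge1-2\varepsilon(r-1)>0$, and

$$w_r-v_r=\varepsilon(\alpha_{r+1}+1+\beta_{r+1})>\varepsilon.\qquad∎$$

One resource of each kind is also enough for an infinite run. Let division 1 own $x_0$ and $x_1$, and division 2 own $x_2$, in

$$
\begin{aligned}
\text{Maximize }\ & x_0+2x_1+x_2\\
\text{s.t. }\ & x_0\le1\ \ (*),\qquad x_1+x_2\le4\ \ (**),\\
& 0\le x_0\le2,\quad 0\le x_1\le1,\quad 0\le x_2\le5.
\end{aligned}\tag{4.2}
$$

Again $\hat u_2=1$, so $y_2=4-y_1$. On this line the cuts are

$$U_k=6+|\pi^k-1|\mp(y_1-1),\qquad L_k=6-|y_1^k-1|\pm(\pi-1),$$

with the upper signs when $y_1^k>1$ and $\pi^k>1$, respectively. Start from $\pi^1=3$, $y^1=(3,1)$. Then $\pi^2=y_1^2=0$, and from then on each master problem intersects its last two cuts. By induction,

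$$\pi^k=y_1^k=1+(-1)^{k-1}2^{2-k},\qquad w_r-v_r=3\cdot2^{2-r}\quad(r\ge2).$$

In this example the error in the price shifts the cut for the budgets, and the error in the budgets shifts the cut for the price. We now use this exchange to transmit information.

## 5. Reduction to a separable problem

**Theorem 3:** There are a problem (2.1) with rational data and $n=2$, $p=1$, $q=6$, a computable sequence of rational starting points indexed by $m=0,1,\dots$, and a complete recursively enumerable set $\mathcal H$, with the following properties.

1. If $m\in\mathcal H$, every run from the $m$-th starting point terminates.
2. If $m\notin\mathcal H$, no run from the $m$-th starting point terminates.

The proof occupies sections 5 to 7. We begin with a class of problems whose master problems take a simple form.

Let $Q$ be a rational polytope in $\mathbb R^6$, with coordinates $z_0,\dots,z_5$. Assume that $0\in Q$ and that $z_0>0$ on $Q\setminus\{0\}$. Let $M$ be the invertible $6\times6$ matrix with $2$ on the diagonal and $1$ elsewhere. Choose a rational $C$ such that all entries of $M^{-1}z$ lie in $(-C,C)$ for $z\in Q$. Put $\pi^*:=3/20$, $a:=1$ and $b:=C\mathbf 1$.

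- Division 1 chooses $x_0\in[0,2]$, $\xi\in[0,2C]^6$ and $\theta\ge0$ with $\theta\mathbf 1\le M\xi$. It earns $\pi^*x_0+\theta$. It uses $x_0$ of the priced resource and $\xi$ of the budgeted resources.
- Division 2 chooses a point $z\in Q$, through convex weights on the vertices. It earns nothing and uses none of the priced resource. It uses $M^{-1}z$ of the budgeted resources.

This is a feasible problem (2.1) with bounded $X_1$ and $X_2$. Write $y(z):=(b-M^{-1}z,\ M^{-1}z)$ and $V:=7C+\pi^*$.

**Lemma 2:** If $y^1=y(z^1)$ with $z^1\in Q$, then $y^k=y(z^k)$ with $z^k\in Q$ for every $k$. Put

$$s_k:=|\pi^k-\pi^*|,\qquad t_k:=\max_iz_i^k\ge0.$$

The master problems are

$$V-w_r=\min_{z\in Q}\max_{k\le r}\,(\gamma^kz-s_k),\tag{5.1}$$

$$v_r-V=\min_{\pi\ge0}\max_{k\le r}\,(\Delta^k(\pi-\pi^*)-t_k).\tag{5.2}$$

Here $\gamma^k$ is a probability vector supported on the largest coordinates of $z^k$. Also $|\Delta^k|\le1$, and $\Delta^k=\operatorname{sign}(\pi^k-\pi^*)$ if $\pi^k\ne\pi^*$.

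**Proof:** Suppose $y^k=y(z^k)$. Division 2 has objective zero, so every basis gives $\hat u_2^k=0$. The budget $y_1^k$ lies in the open box $(0,2C)^6$. On this box the optimal value of division 1 is

$$2\max(\pi^*-\pi^k,0)+\min_i(My_1)_i.$$

Since $My_1^k=7C\mathbf 1-z^k$, its multipliers are $\hat u_1^k=\gamma^kM$ with $\gamma^k$ as stated. Moreover $\Delta^k=1-\hat x_0$ and $f^k=V+s_k-t_k$. Hence

$$U_k(y(z))=V+s_k-\gamma^kz,\qquad L_k(\pi)=V-t_k+\Delta^k(\pi-\pi^*).$$

For any $y\in Y$ there is a $z\in Q$ with $y_2\ge M^{-1}z$, and so $y_1\le b-M^{-1}z$. All cuts are strictly increasing in each entry of $y_1$ and independent of $y_2$. Thus $y(z)\in Y$ is strictly better than $y$ in $(P_r)$, unless $y=y(z)$. ∎

## 6. Construction of the polytope

Fix $\rho:=7/10$, $\eta:=10^{-5}$ and $E:=[-\eta,\eta]^2$. Below, "piecewise linear" means continuous, with finitely many rational affine pieces on rational polyhedra.

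**Lemma 3:** There are piecewise linear maps $T=(T_1,T_2):\mathbb R^2\to E$ and $\chi:\mathbb R^2\to[1/10,\infty)$, a complete recursively enumerable set $\mathcal H$, and a computable sequence of rational points $\omega(m)\in E$, such that:

1. the first coordinate of $\omega(m)$ is $\rho$ times the second;
2. on the orbit of $\omega(m)$ under $T$, the function $\chi$ takes only the values $1/10$ and $2$;
3. the value $2$ occurs on this orbit if and only if $m\in\mathcal H$.

**Proof:** see Appendix B.

The orbit will be stored in small deviations of the errors $t_k$ from a geometric sequence. All congruences below are modulo 5, and $[k]$ denotes the representative of $k$ in $\{1,\dots,5\}$. Call $(\tau_j)_{j\ge-1}$ *admissible* if

$$\tau_j=\rho^j(1+e_j),\qquad |e_j|\le\eta,\qquad e_j=0\ \text{ unless } j\equiv0,1.$$

For such a sequence put

$$\sigma_k:=\tfrac12(\tau_{k-2}-\tau_{k-1}),\qquad k\ge1.$$

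For $1\le i\le4$ and $k>i$, the number $\rho^{-k}(\sigma_{k-i}-\sigma_k)$ differs from $\frac{15}{49}(\rho^{-i}-1)$ by at most $2\rho^{-6}\eta<0.0002$. Therefore

$$
\rho^{-k}(\sigma_{k-i}-\sigma_k)\in
\begin{cases}
(0.13,\,0.14),& i=1,\\
(0.31,\,0.32),& i=2,\\
(0.58,\,0.59),& i=3,\\
(0.96,\,0.97),& i=4.
\end{cases}\tag{6.1}
$$

Both $(\sigma_k)$ and $(\tau_k)$ are positive and strictly decreasing.

The solution of (5.1) depends only on differences of the $s_k$. So for $k\ge4$ we consider

$$W^k:=(\sigma_{k-1}-\sigma_k,\ \sigma_{k-2}-\sigma_k,\ \sigma_{k-3}-\sigma_k).$$

This vector is linear in $\tau_{k-5},\dots,\tau_{k-1}$. Exactly one of these five indices is $\equiv0$ and exactly one is $\equiv1$. Let $e\in E$ consist of the two corresponding deviations, in that order. Then

$$W^k=\rho^kN_k(1,e)^{\mathsf T},$$

where $N_k$ is a rational $3\times3$ matrix that depends only on $[k]$.

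The matrix $N_k$ is invertible. To see this, note that a vector in its kernel gives five consecutive numbers $\tau_j$ with equal successive differences, so $\tau_j$ is affine in $j$. At three of the indices $\tau_j$ is one fixed multiple of $\rho^j$. Since $\rho^j$ is strictly convex, this multiple is zero. Then all five $\tau_j$ vanish, and so does the vector.

Define piecewise linear functions of $e$ by

$$
G_k(e):=\begin{cases}\rho(1+T_1(e)),&k\equiv4,\\ \rho(1+T_2(e)),&k\equiv0,\\ \rho,&\text{otherwise,}\end{cases}
\qquad
H_k(e):=\begin{cases}\chi(e),&k\equiv4,\\ 1/10,&\text{otherwise.}\end{cases}
$$

Every piecewise linear function is a difference of two maxima of rational affine functions. (Add a large multiple of $\sum|\ell_i|$, where the lines $\ell_i=0$ contain all its breaks, to make it convex.) Write $G_k$ and $H_k$ in this way. Replace each affine function $a_0+a_1e_1+a_2e_2$ that occurs by the linear function $(a_0,a_1,a_2)N_k^{-1}W$ of $W\in\mathbb R^3$. We obtain four convex, positively homogeneous functions $g_k^\pm$, $h_k^\pm$. Their differences $g_k:=g_k^+-g_k^-$ and $h_k:=h_k^+-h_k^-$ satisfy

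$$g_k(W)=\rho^kG_k(e),\quad h_k(W)=\rho^kH_k(e)\qquad\text{for } W=\rho^kN_k(1,e)^{\mathsf T}.\tag{6.2}$$

Put

$$\phi_k(W):=W_1+W_2+W_3-\nu\,(g_k^++g_k^-+h_k^++h_k^-)(W).$$

Here the rational $\nu>0$ is so small that every supergradient of the concave function $\phi_k$ lies in $[0.9,1.1]^3$. All these choices are made to depend on $[k]$ only.

With $\kappa:=1/100$, let $Z_k(W)\in\mathbb R^6$ be the point with coordinates

$$
\begin{aligned}
z_{[k]}&=-\kappa\phi_k(W), & z_{[k-i]}&=W_i-\kappa\phi_k(W)\quad(i=1,2,3),\\
z_{[k+1]}&=g_k(W), & z_0&=h_k(W).
\end{aligned}
$$

Let $\Gamma_k:=\{Z_k(\rho^kN_k(1,e)^{\mathsf T})\mid e\in E\}$. In this set $0<\phi_k<1.2\rho^k$, by (6.1). Hence every $z\in\Gamma_k$ satisfies

$$
\begin{aligned}
-0.012&<\rho^{-k}z_{[k]}<0, & 0.1&<\rho^{-k}z_{[k-i]}<0.59\quad(i=1,2,3),\\
0.69&<\rho^{-k}z_{[k+1]}<0.71, & 0.1&\le\rho^{-k}z_0.
\end{aligned}\tag{6.3}
$$

Four more points take care of the first sessions. The point $S_0$ has $z_1=1$ and all other coordinates $1/10$. For $k=1,2,3$, the point $S_k$ has $z_k=-\rho^k/400$, $z_{k+1}=\rho^{k+1}$, and all other coordinates $\rho^k/10$. Define

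$$Q:=\operatorname{conv}\big(\{0,S_0,S_1,S_2,S_3\}\cup\Gamma_4\cup\dots\cup\Gamma_8\big).$$

Each $\Gamma_k$ is a piecewise linear image of a square, so $Q$ is a rational polytope. It meets the requirements of section 5 and does not depend on $m$. Since $\Gamma_{k+5}=\rho^5\Gamma_k$, it contains $\Gamma_k$ for every $k\ge4$.

The next lemma says that the budget master problem evaluates the functions $g_k$ and $h_k$.

**Lemma 4:** For an admissible sequence and $k\ge1$, the function $\max_{1\le j\le k}(z_{[j]}-\sigma_j)$ has exactly one minimizer over $Q$. It is $S_k$ if $k\le3$, and $Z_k(W^k)$ if $k\ge4$.

**Proof:** see Appendix C.

## 7. Simulation of the machine

We now prove Theorem 3 for the problem built from $Q$. Given $m$, let $\omega_\ell:=T^\ell(\omega(m))$. Let $(\tau_j)$ be the admissible sequence with

$$(e_{5\ell},e_{5\ell+1})=\omega_\ell,\qquad \ell\ge0.$$

By Lemma 3, $\tau_0-\tau_1=1-\rho$, so $\sigma_2=\pi^*$. The $m$-th starting point is

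$$\pi^1:=\pi^*+\sigma_1,\qquad y^1:=y(\tau_1S_0).$$

Call session $j$ *regular* if $\pi^j=\pi^*+(-1)^{j-1}\sigma_j$, and $z^j$ has a unique largest coordinate, namely $z^j_{[j]}=\tau_j$. Session 1 is regular. Suppose that sessions $1,\dots,k$ are regular.

*The next price.* For $k=1$, problem (5.2) gives $\pi^2=0=\pi^*-\sigma_2$. For $k\ge2$, the slopes in (5.2) alternate and the $t_j=\tau_j$ decrease, so only the last two cuts matter. They intersect at

$$\pi^{k+1}=\pi^*+(-1)^k\sigma_{k+1},$$

which is positive because $\sigma_{k+1}<\sigma_2$. Moreover,

$$v_k=V-\tfrac12(\tau_{k-1}+\tau_k)<V\le w_k.\tag{7.1}$$

The last inequality follows by taking $z=0$ in (5.1).

*The next budgets.* Problem (5.1) is the problem of Lemma 4. For $k\le3$ we get $z^{k+1}=S_k$. Its unique largest coordinate is $z_{k+1}=\rho^{k+1}=\tau_{k+1}$.

For $k\ge4$ we get $z^{k+1}=Z_k(W^k)$. If $k=5\ell+4$ or $k=5\ell+5$, the pair $e$ contained in $W^k$ is $\omega_\ell$. In the other cases $\tau_{k+1}=\rho^{k+1}$. So in every case (6.2) gives $z^{k+1}_{[k+1]}=\tau_{k+1}$. By (6.3), this is the unique largest coordinate unless $k=5\ell+4$ and $\chi(\omega_\ell)=2$.

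Apart from this exception, session $k+1$ is regular. If $m\notin\mathcal H$, all sessions are therefore regular, and by (7.1) the run does not terminate.

*Halting.* Let $m\in\mathcal H$. Let $\ell$ be the first index with $\chi(\omega_\ell)=2$, and put $k:=5\ell+4$ and $d:=(-1)^k$. Sessions $1,\dots,k$ are regular, and

$$s_{k+1}=\sigma_{k+1}=\tfrac3{14}\rho^k.$$

The unique largest coordinate of $z^{k+1}$ is $z_0=2\rho^k$. So session $k+1$ adds the cut $z_0-\sigma_{k+1}$ to (5.1). Recall that $z_0>0$ on $Q\setminus\{0\}$. As long as no $s_j$ is smaller than $\sigma_{k+1}$, the only solution of (5.1) is therefore $z=0$. The run continues as follows.

- Session $k+1$ adds $d(\pi-\pi^*)-2\rho^k$ to (5.2). This cut is dominated by that of session $k-1$, because $\tau_{k-1}=\rho^{k-1}<2\rho^k$. Hence $\pi^{k+2}=\pi^{k+1}$ and $z^{k+2}=0$.
- Session $k+2$ adds $d(\pi-\pi^*)$. The best cut of the opposite slope is $-d(\pi-\pi^*)-\rho^k$. Hence $\pi^{k+3}=\pi^*-d\rho^k/2$, which is positive because $\rho^4/2<3/20$. Since $s_{k+2}=\sigma_{k+1}$, we have $z^{k+3}=0$.
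- Session $k+3$ adds $-d(\pi-\pi^*)$.

Every cut in (5.2) is at most $|\pi-\pi^*|$, so from now on the objective of (5.2) equals $|\pi-\pi^*|$. All later prices equal $\pi^*$, and the run terminates by Corollary 1. This proves Theorem 3. ∎

**Corollary 2:** Consider the problem of Theorem 3, with any tie-breaking rule. No algorithm decides whether the run from a given rational starting point terminates. No computable function of the starting point bounds the length of the terminating runs.

For the second statement, note that by (7.1) the run cannot terminate before session $5\ell+4$, where $\ell$ is the first index with $\chi(\omega_\ell)=2$. A computable bound on its length would thus bound $\ell$ and decide $\mathcal H$.

## 8. Economic interpretation

In a pure planning procedure, a division that repeats a production pattern tells the central unit nothing new. This is why the procedure ends. In the mixed procedure, the same pattern returns with a different reported profit, because the price and the budget have both moved. The central unit uses this one figure in both of its computations. Each computation thus receives the error of the other.

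In problem (4.1) this exchange delays the plan. The first proposal is within $\varepsilon$ of the optimum, so its cuts are almost flat, and both computations move far away. Each can return only as fast as the other does. Under a pure procedure, the number of sessions on this problem is bounded independently of $\varepsilon$.

In the problem of Theorem 3, the single price serves as a memory. It returns half the difference of the last two budget errors, and the allocation of the six other resources performs the calculation. The divisions report truthfully, and the optimal budgets $y(0)$ and price $\pi^*$ are plain from the construction. What cannot be foreseen is whether the procedure will ever certify them exactly.

## 9. Conclusion

With exact arithmetic and basic divisional solutions, the algorithm is finite when all common resources are priced or all are budgeted. One resource of each kind allows infinite runs. One priced and six budgeted resources make termination undecidable on a fixed problem. With one priced resource and bounded prices, the worst case over starting points is of order $1/\varepsilon$ sessions, so a positive tolerance is needed and can be costly.

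Two questions remain open. We do not know the least number of budgeted resources for which termination is undecidable. For $p\ge2$, we do not know whether the exponent in Theorem 1 can be lowered.

## Appendix A. Proof of theorem 1

We combine Lemma 1 with a packing of caps. Such packings are standard in polyhedral approximation; see Dudley (1974) and Kamenev (1992).

Put $h:=\varepsilon/\Lambda$ and $R':=R+h$. Let $k_1<\dots<k_J\le N(\varepsilon)$ be sessions with the same bases, and write $\bar\pi_i:=\pi^{k_{2i-1}}$. If $2i<J$, Lemma 1 gives

$$(\bar\pi_i-\pi^{k_j})\Delta^{k_{2i}}\ge w_{k_j-1}-v_{k_j-1}\ge\varepsilon\qquad(2i<j\le J).$$

Let $n_i$ be the unit vector along $\Delta^{k_{2i}}$. Then $(\bar\pi_i-\bar\pi_{i'})n_i\ge h$ for all $i'>i$. Hence the cap

$$\{x\mid \|x-\bar\pi_i\|\le R',\ (x-\bar\pi_i)n_i>R'-h\}$$

does not meet the ball of radius $R'$ around any later $\bar\pi_{i'}$.

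So the caps, of which there are at least $J/2-1$, are pairwise disjoint. They lie in the ball of radius $2R'$ around the origin. Up to its base, each contains a cone of height $h$ and base radius $\sqrt{hR'}$. Comparing volumes gives $J\le C_p(R'/h)^{(p+1)/2}$. Summing over the $K$ choices of bases completes the proof. ∎

## Appendix B. A counter machine in the plane

A two-counter machine is a finite list of instructions of three kinds:

- increase a counter and jump;
- jump if a counter is zero, and otherwise decrease it and jump to another given instruction;
- halt.

There is such a machine for which the set $\mathcal H$ of all $m$ on which it halts, from instruction 1 and counters $(m,0)$, is complete recursively enumerable (Minsky (1967, chapter 14)).

Represent instruction $i$ with counters $(m_1,m_2)$ by

$$\alpha=2i+2^{-m_1},\qquad \beta=1-2^{-m_2},\qquad \omega=\delta\,(\rho\alpha+\beta,\ \alpha).$$

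The rational $\delta>0$ is so small that all these points $\omega$ lie in $E$. Let $\omega(m)$ represent the initial configuration. It has $\beta=0$, which gives property 1.

Group the configurations by the instruction $i$ and by which counters are zero. In the coordinates $(\alpha,\beta)$, each group lies in a box $I\times I'$. Here $I$ is $\{2i+1\}$ or $[2i,2i+\frac12]$, and $I'$ is $\{0\}$ or $[\frac12,1]$. These boxes are compact and pairwise disjoint. On each group, one step of the machine is a rational affine map, since it halves, doubles or preserves each of $2^{-m_1}$ and $2^{-m_2}$. For a halting instruction we take the identity.

Suppose rational affine functions $\psi_j$ are prescribed on such boxes $R_j$. For a large rational $L$, the piecewise linear function

$$\max_j\big(\psi_j-L\operatorname{dist}_\infty(\cdot,R_j)\big)$$

agrees with $\psi_j$ on every $R_j$. Apply this to both coordinates of the step map. Apply it also to the function that is $2$ on the boxes of halting instructions and $1/10$ on the others. Pass to the coordinates $\omega$. Finally, truncate the coordinates of the step map to $[-\eta,\eta]$, and truncate the other function below at $1/10$. Truncation changes no value at a configuration, so the resulting $T$ and $\chi$ have properties 2 and 3. ∎

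## Appendix C. Solution of the budget master problem

We prove Lemma 4. Write $\Theta(z):=\max_{1\le j\le k}(z_{[j]}-\sigma_j)$. The points in the definition of $Q$ will be called generators.

*The case $k\le3$.* The only generators with $z_k<0$ are $S_k$ and the points of $\Gamma_{k+5}$. On $\Gamma_{k+5}$, (6.3) gives

$$z_k>-0.012\rho^{k+5}>-\rho^k/400.$$

So $S_k$ is the unique minimizer of $z_k$ over $Q$. At $S_k$, for $1\le j<k$, (6.1) gives

$$z_j-z_k=0.1025\rho^k<\sigma_j-\sigma_k.$$

Thus $\Theta(z)\ge z_k-\sigma_k$ holds with equality at $S_k$, and $S_k$ is the unique minimizer of $\Theta$.

*The case $k\ge4$.* Write $W:=W^k$, $\phi:=\phi_k$, $\bar z:=Z_k(W)\in Q$ and $\bar\Theta:=-\sigma_k-\kappa\phi(W)$.

At $\bar z$, the terms $j=k-3,\dots,k$ of $\Theta$ all equal $\bar\Theta$. The term $j=k-4$, if present, is smaller, because

$$\bar z_{[k+1]}+\kappa\phi(W)<(0.71+0.012)\rho^k<\sigma_{k-4}-\sigma_k.$$

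Every earlier term is dominated by the term five places later. Hence $\Theta(\bar z)=\bar\Theta$.

Let $\zeta\in[0.9,1.1]^3$ be a supergradient of $\phi$ at $W$. By homogeneity, $\zeta W'\ge\phi(W')$ for all $W'$, with equality at $W$. Put

$$\lambda_i:=\kappa\zeta_i\ \ (i=1,2,3),\qquad \lambda_0:=1-\lambda_1-\lambda_2-\lambda_3,\qquad \lambda(z):=\sum_{i=0}^3\lambda_iz_{[k-i]}.$$

All four weights are positive, and $\lambda_0>0.96$. Averaging the last four terms of $\Theta$ gives

$$\Theta(z)\ge\lambda(z)-\sigma_k-\kappa\zeta W=\lambda(z)+\bar\Theta.\tag{C1}$$

We evaluate $\lambda$ on the nonzero generators.

1. The point $S_0$ is positive, so $\lambda(S_0)>0$.
2. Let $z=S_{k'}$ with $k'\ge1$, or $z\in\Gamma_{k'}$, where $[k']\ne[k]$. Then $z_{[k]}\ge0.1\rho^{k'}$, and all coordinates exceed $-0.012\rho^{k'}$. So $\lambda(z)>0$.
3. Let $z=S_{k'}$ with $k'\ge1$ and $[k']=[k]$. Then
$$\lambda(z)=\rho^{k'}\Big(\frac{\lambda_1+\lambda_2+\lambda_3}{10}-\frac{\lambda_0}{400}\Big)\ge\rho^{k'}(0.0027-0.0025)>0.$$
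4. Let $z=Z_k(W')\in\Gamma_{k'}$ with $[k']=[k]$. Then $\lambda(z)=\kappa(\zeta W'-\phi(W'))\ge0$.

Thus $\lambda\ge0$ on $Q$, and by (C1) the point $\bar z$ is optimal.

It remains to prove uniqueness. Let $z$ be any minimizer. Then $\lambda(z)=0$, so $z$ is a convex combination of $0$ and generators of type 4 on which $\lambda$ vanishes. That is,

$$z=\sum_j\mu_jZ_k(W^{(j)}),\qquad \mu_j>0,\qquad \phi(W^{(j)})=\zeta W^{(j)}.$$

Equality holds in (C1) and all weights are positive, so the last four terms of $\Theta(z)$ are equal. This means that $z_{[k-i]}-z_{[k]}=W_i$ for $i=1,2,3$. Consequently

$$\sum_j\mu_jW^{(j)}=W,\qquad \sum_j\mu_j\phi(W^{(j)})=\zeta W=\phi(W).\tag{C2}$$

Each of the four functions $\psi=g_k^\pm,h_k^\pm$ is convex and positively homogeneous. It therefore satisfies

$$\psi(W)\le\sum_j\mu_j\psi(W^{(j)}).$$

By (C2) and the definition of $\phi$, the sum of these four inequalities is an equality. So each of them is an equality, and

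$$z_{[k+1]}=\sum_j\mu_jg_k(W^{(j)})=g_k(W),\qquad z_0=\sum_j\mu_jh_k(W^{(j)})=h_k(W).$$

By (C2), the other four coordinates of $z$ also agree with those of $\bar z$. Hence $z=\bar z$. ∎
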